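# Exact trade-off between communication and error in time-invariant, model independent spacecraft synchronization under measurement bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far time-invariant, model independent control can reduce the position error caused by sensor bias in a leader-follower formation. The followers are uncertain Euler–Lagrange systems with $p$ degrees of freedom and bounded gravity terms. All relative positions measured by one follower carry the same unknown constant bias, of norm at most $B$. Relative velocities are unbiased. We consider finite dimensional laws, sliding mode laws included, that keep the closed loop ultimately bounded and transmit $r$ scalar signals depending continuously on measurements and controller states.

If every follower sees the leader and the sensing graph of the followers is undirected without isolated nodes, the least worst-case steady error is exactly $B\sqrt{(d-\lfloor r/p\rfloor)_+}$, where $d$ is the Hall deficiency of that graph. For directed graphs rooted at the leader, on which the measurements determine the positions, exact synchronization takes exactly $pd$ signals for a suitably extended $d$. Both bounds are attained by a relay law with bounded thrust and no estimator. Time invariance cannot be dropped: in the first setting, a common clock allows exact synchronization with no communication.

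## 1 Introduction

A distributed telescope or radar works only if its spacecraft hold their relative positions accurately. Feedback based on a biased sensor steers each spacecraft to the wrong place, and a higher gain does not help. The usual remedy is to estimate the biases cooperatively, at the cost of continual radio traffic.

In [1], Sinhmar and Srikant give a distributed sliding mode law for Euler–Lagrange followers with biased position measurements. The law is model independent, in that it uses only bounds on the dynamics. Every follower transmits to its neighbors, the velocities converge, and the positions tend to $(q(0)-\tilde b(0))/2$, where $\tilde b$ is the bias estimation error. Reducing this error and allowing for actuator saturation are left as open problems. In [2], double integrators on a directed graph are brought near consensus under constant bias.

Exact consensus was obtained later. In [3], it is shown that all biases can be identified on a connected undirected graph if and only if the graph is not bipartite, and single integrators are synchronized using a distributed estimator. Estimation of biases generated by exosystems is treated in [4], and exact consensus of double integrators on time-varying graphs in [5]. These schemes run an estimator at each agent and rely on communication between neighbors. In [6], estimators without communication stop a biased formation, but at the shape perceived by a subset of the sensors.

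How much communication does bias rejection really need, and what error remains with less? We answer both questions for time-invariant laws with continuous signals and an ultimately bounded closed loop. The answers depend on one integer $d$, the *deficiency* of the sensing graph.

- On the graphs of [1], the least worst-case error with $r$ scalar signals and biases of norm at most $B$ is $B\sqrt{(d-\lfloor r/p\rfloor)_+}$.
- On a directed graph rooted at the leader, on which the measurements determine the positions, $pd$ signals are necessary and sufficient for exact synchronization.

The optimal law has no internal state and respects any thrust limit above the bound on the gravity term. If all followers see the leader and their graph has a perfect matching, it needs no communication. For the formation simulated in [1], three scalar signals remove the error entirely, while with two the worst-case error is $B$.

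As in [3, 5], each follower measures all its neighbors with one sensor and hence with one bias. The analysis in [1] uses only the measurement of the leader. Remark 1 shows that this measurement alone cannot give exact model independent synchronization.

The proofs draw on several known ideas. Cancelling a common bias by differencing is routine in satellite navigation. For linear time-invariant controllers, our dimension count is a rank test for a decentralized fixed mode [7, 8]. Such tests have been related to cycle covers [9], matroids [10] and implicit communication [11], and time-varying gains are known to remove some fixed modes [12]. Measuring communication by the dimension of a message follows [13]. Degree obstructions to stabilization go back to [14, 15], and to [16] for discontinuous feedback. Our gain selection combines the Fisher–Fuller theorem [17] with a hierarchy of saturation levels as in [18].

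We add two devices. A fictitious state-dependent bias turns the degree obstruction into a sharp bound on the error. A suitable sliding surface lets a follower regulate an error that does not involve its own position.

## 2 Preliminaries

### 2.1 Mathematical Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the one-norm and maximum norm. The open ball of radius $R$ about the origin is $\mathbb B_R$, and $(a)_+=\max(a,0)$.

The functions $\operatorname{sat}(a)=\max(-1,\min(1,a))$ and $\operatorname{sgn}(a)$ act componentwise, with $\operatorname{sgn}(0)=[-1,1]$. For $K\in\mathbb R^{n\times n}$ and a stacked vector $q\in\mathbb R^{np}$, we write $Kq$ for $(K\otimes I_p)q$.

A set-valued map is *regular* if it is upper semicontinuous with nonempty compact convex values. Solutions of differential inclusions are locally absolutely continuous and maximal. A solution is *complete* if it exists for all future times.

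### 2.2 Graph Theory

The leader is node $0$ and the followers form the set $\mathcal V=\{1,\dots,n\}$. Follower $i$ *sees* the spacecraft in a set $\mathcal N_i\subseteq\{0,\dots,n\}\setminus\{i\}$. The leader takes no measurements.

For $S\subseteq\mathcal V$, let $\Gamma(S)$ be the undirected graph on $\{0,\dots,n\}$ in which two nodes are adjacent if some follower in $S$ sees both. Let $c(S)$ be its number of connected components. The *deficiency* is

$$d=\max_{S\subseteq\mathcal V}\big(|S|+c(S)-n-1\big).\tag{1}$$

The empty set shows that $d\ge0$. The value $d=0$ means that, for every $k$, switching off any $k$ sensors leaves at most $k+1$ components.

The first assumption below holds throughout. The second includes the graphs of [1] and is used only where stated.

**Assumption 1.** The graph is rooted at the leader. That is, each follower has a parent $\kappa(i)\in\mathcal N_i$ such that iterating $\kappa$ leads to $0$.

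**Assumption 2.** Every follower sees the leader, and we take $\kappa\equiv0$. Among the followers, the sensing graph is undirected and has no isolated node.

### 2.3 Lemmas

**Lemma 1** (Rado's theorem, defect form [19, Sect. 11.2]). *Let $E_1,\dots,E_n$ be subsets of a finite matroid with rank function $\operatorname{rk}$. The largest number of indices $i$ for which one can choose distinct elements $e_i\in E_i$ forming an independent set is*
$$\min_{S\subseteq\mathcal V}\Big(n-|S|+\operatorname{rk}\bigcup_{i\in S}E_i\Big).$$

**Lemma 2.** *(a) The largest size of a set $I\subseteq\mathcal V$ for which distinct pairs $e_i\subseteq\mathcal N_i$, $i\in I$, can be chosen to form a forest is $n-d$.*

*(b) Let Assumption 2 hold, and let $N(S)$ be the set of followers seen by members of $S$. Then $d$ is the Hall deficiency*
$$d=\max_{S\subseteq\mathcal V}\big(|S|-|N(S)|\big).\tag{2}$$
*Moreover, some set $I$ of $n-d$ followers has a permutation $\pi$ with $\pi(i)\in\mathcal N_i$ for all $i\in I$.*

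*Proof.* (a) Apply Lemma 1 to the graphic matroid of the complete graph on $\{0,\dots,n\}$, with $E_i$ the set of pairs in $\mathcal N_i$. The rank of $\bigcup_{i\in S}E_i$ is $n+1-c(S)$.

(b) The components of $\Gamma(S)$ are $\{0\}\cup N(S)$ and $n-|N(S)|$ single nodes. This gives (2). Lemma 1 for the free matroid now gives an injective map $\pi$ from $n-d$ followers into $\mathcal V$ with $\pi(i)\in\mathcal N_i$, and no such map has a larger domain.

The arcs $i\to\pi(i)$ form node-disjoint cycles and paths. Since the graph is undirected, a path with $\ell$ arcs can be replaced by $\lceil\ell/2\rceil$ disjoint 2-cycles on its nodes. This does not decrease the number of arcs. After all paths are replaced, we have the required permutation. ∎

**Lemma 3.** *If all leading principal minors of $A\in\mathbb R^{n\times n}$ are nonzero, there is a diagonal $\Lambda$ with $\|\Lambda\|\le1$ such that the origin of $\dot x=-A\Lambda\operatorname{sat}(x)$ is globally asymptotically stable and locally exponentially stable.*

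*Proof.* Factor $A=TU$, with $T=[t_{ij}]$ unit lower triangular and $U=[u_{ij}]$ upper triangular, $u_{ii}\ne0$. Put $\xi=T^{-1}x$, and let $\Lambda$ have diagonal entries $\lambda_i=\gamma^i\operatorname{sgn}(u_{ii})$ with $0<\gamma\le1$. Then $\dot\xi=-U\Lambda\operatorname{sat}(x)$.

Choose weights $\omega_i\ge2$ successively so that $\sum_{j<i}|t_{ij}|\omega_j\le\omega_i/2$. Let $W=\max_i|\xi_i|/\omega_i$. For every $j$ we have $|x_j-\xi_j|\le\omega_jW/2$, and hence
$$|\operatorname{sat}(x_j)|\le\tfrac32\omega_j\min(W,1).$$
If $W>0$ and $i$ attains the maximum, then $\operatorname{sgn}(\xi_i)x_i\ge\omega_iW/2\ge W$. Therefore
$$\frac{d}{dt}|\xi_i|\le-\gamma^i\Big(|u_{ii}|-\tfrac32\sum_{j>i}|u_{ij}|\omega_j\gamma^{j-i}\Big)\min(W,1).$$
For small $\gamma$ all these brackets are positive. The upper right derivative of the norm $W$ is then at most $-a\min(W,1)$ for some $a>0$. ∎

Let $F$ be regular on $\mathbb R^N$. Smooth vector fields $f^\nu$, $\nu=1,2,\dots$, *approximate* $F$ if

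$$X^\nu\to X\quad\Longrightarrow\quad\operatorname{dist}\big(f^\nu(X^\nu),F(X)\big)\to0.\tag{3}$$

**Lemma 4** (compactness of approximate solutions [20, §§7–8]). *Let $f^\nu$ approximate $F$, and let every solution of $\dot X\in F(X)$ from $X_0$ be complete. Let $X^\nu(\cdot)$ solve $\dot X=f^\nu(X)$, or the inclusion itself, with $X^\nu(0)\to X_0$. Then a subsequence is eventually defined on each bounded interval and converges uniformly there to a solution of the inclusion.*

The next lemma is a version of the classical index theorem for dissipative systems [14]. We prove the form that we need.

**Lemma 5.** *Let $f^\nu$ approximate $F$, and let $0<R<\rho$. Suppose that the solutions of $\dot X\in F(X)$ have these properties:*

1. *Those starting in $\overline{\mathbb B}_\rho$ are complete and satisfy $\limsup_{t\to\infty}\|X(t)\|<R$.*
2. *Those starting in $\overline{\mathbb B}_R$ remain in $\mathbb B_\rho$.*

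*Then for large $\nu$ the Brouwer degree $\deg(f^\nu,\mathbb B_\rho,0)$ is defined and equals $(-1)^N$. If property 1 holds for all initial states, then property 2 holds for some $\rho>R$.*

*Proof.* We claim that there is a $T$ such that the following holds for all large $\nu$. Each trajectory of $f^\nu$ from $\overline{\mathbb B}_\rho$ is in $\mathbb B_R$ at some time in $[1,T]$, and if it starts in $\overline{\mathbb B}_R$ it stays in $\mathbb B_\rho$ until that time.

Otherwise there are violating trajectories with $T\to\infty$ and $\nu\to\infty$. By Lemma 4, a subsequence converges to a solution of the inclusion. That solution has a time of the required kind, by properties 1 and 2. The balls are open, so nearby trajectories have one too, which is a contradiction.

By iterating the claim, trajectories of $f^\nu$ from $\overline{\mathbb B}_R$ never leave $\mathbb B_\rho$. Thus the flow $\phi_t$ of $f^\nu$ maps the sphere $\|X\|=\rho$ into $\mathbb B_\rho$ for all $t\ge T$. In particular, no point of the sphere is stationary or periodic. The fields
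$$\frac{\phi_t(X)-X}{t}=\int_0^1f^\nu(\phi_{ut}(X))\,du,\qquad 0<t\le T,$$
extended by $f^\nu$ at $t=0$, therefore form a homotopy without zeros on the sphere. At $t=T$ the field points strictly inward, so the degree is $(-1)^N$.

For the last statement, suppose that solutions $X^j$ from $\overline{\mathbb B}_R$ satisfy $\|X^j(t_j)\|\to\infty$. Restart each at its last visit to $\overline{\mathbb B}_R$ before $t_j$, so that $\|X^j\|\ge R$ on $[0,t_j]$. By Lemma 4, a subsequence converges uniformly on bounded intervals. This forces $t_j\to\infty$, so the limit never enters $\mathbb B_R$, contrary to property 1. ∎

### 2.4 Spacecraft Relative Orbital Dynamics

Let $r_l$ and $\theta$ be the orbit radius and true anomaly of the leader. Let $e_r$ and $e_h$ be the radial and normal axes of its orbit frame, and $\mu$ the gravitational parameter. A follower of mass $m_i$ at position $q_i$ in this frame obeys $M_i\ddot q_i+C_i\dot q_i+g_i=\tau_i$, where [1]

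$$\begin{aligned}M_i&=m_iI_3,\qquad C_i\dot q_i=2m_i\dot\theta\,e_h\times\dot q_i,\\ g_i&=m_i\Big(\ddot\theta\,e_h\times q_i+\dot\theta^2e_h\times(e_h\times q_i)+\mu\frac{r_le_r+q_i}{\|r_le_r+q_i\|^3}-\mu\frac{e_r}{r_l^2}\Big).\end{aligned}\tag{4}$$

Here $C_i$ is bounded and skew symmetric. As in [1], we assume below that $g_i$ is bounded. For the model (4), our convergence results therefore concern motions that stay in a region where the assumed bound holds.

## 3 Problem Formulation

The followers satisfy

$$M_i(q_i)\ddot q_i+C_i(t,q_i,\dot q_i)\dot q_i+g_i(t,q_i)=\tau_i,\qquad q_i\in\mathbb R^p,\tag{5}$$

and $q_0\equiv0$.

**Assumption 3.** Each $M_i$ is symmetric and continuously differentiable, $C_i$ and $g_i$ are continuous, and $\dot M_i-2C_i$ is skew symmetric. For known positive constants,
$$\underline k_mI_p\le M_i\le k_mI_p,\qquad\|C_i\|\le k_c(1+\|\dot q_i\|),\qquad\|g_i\|\le k_g.$$

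Compared with [1], we use a lower bound on the inertia and allow Coriolis forces that are quadratic in the velocity. Let $\mathcal P$ be the class of plants satisfying Assumption 3. A model independent law must serve all of $\mathcal P$. This includes the *free plant* $M_i=k_mI_p$, $C_i=0$, $g_i=0$.

Follower $i$ has an unknown bias $b_i\in\mathbb R^p$. Its measurement vector $Y_i$ consists of

$$y_{ij}=q_i-q_j+b_i,\qquad v_{ij}=\dot q_i-\dot q_j,\qquad j\in\mathcal N_i.\tag{6}$$

For $j,k\in\mathcal N_i$ it can compute

$$q_j-q_k=y_{ik}-y_{ij},\qquad\dot q_j-\dot q_k=v_{ik}-v_{ij}.\tag{7}$$

Under Assumption 2, each follower thus knows the true position error of each neighbor, but not its own.

**Remark 1.** If $\Gamma(\mathcal V)$ is connected, the measurements together determine $q$ by (7). If it is disconnected, no law of any kind synchronizes the free plant for all biases and initial states. To see this, translate a component not containing the leader by a constant vector. Each $\mathcal N_i$ lies within one component, so a change of $b_i$ restores $Y_i$, and the translated motion is again a solution. This is the ambiguity found for bipartite graphs in [3].

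**Definition 1.** A *time-invariant law with $r$ channels* has controller states $z_i\in\mathbb R^{n_i}$, $n_i\ge0$, and the form

$$w=\psi(Y_1,z_1,\dots,Y_n,z_n)\in\mathbb R^r,\qquad(\tau_i,\dot z_i)\in\Phi_i(Y_i,z_i,w),\tag{8}$$

where $\psi$ is continuous and each $\Phi_i$ is regular. The law is *memoryless* if all $n_i=0$.

Regular maps include continuous feedback and the Filippov regularization of locally bounded discontinuous feedback. A channel may depend on all data in the network, and every follower hears it. This generality strengthens the lower bound. In our constructions, each channel has one sender and one receiver.

**Definition 2.** Let $B>0$ and $X=(q,\dot q,z)$. A law (8) is *$B$-bounded* if there is an $R$ with the following property. For the free plant and every constant bias with all $\|b_i\|\le B$, every solution is complete and $\limsup_{t\to\infty}\|X(t)\|<R$.

The *worst-case error* of a law is the supremum of $\limsup_{t\to\infty}\|q(t)\|$ over plants in $\mathcal P$, constant biases with all $\|b_i\|\le B$, and solutions from all initial states $X(0)$. It is infinite if some solution is not complete. A memoryless law with finite worst-case error and $\dot q\to0$ is automatically $B$-bounded.

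Our objective is to find $E(r,B)$, the infimum of the worst-case error over $B$-bounded time-invariant laws with $r$ channels.

## 4 Control Law Design

Assign to follower $i$ an error $x_i\in\mathbb R^p$, where $x=Kq+h$ for a nonsingular $K\in\mathbb R^{n\times n}$ and a constant vector $h$. The error $x_i$ need not involve $q_i$. The control law is

$$\tau_i\in-\beta\operatorname{sgn}(s_i),\qquad s_i=v_{i\kappa(i)}+\varepsilon\zeta_i,\qquad\zeta_i=\operatorname{sat}(\dot x_i)+\lambda_i\operatorname{sat}(x_i).\tag{9}$$

It satisfies $\|\tau_i\|_\infty\le\beta$. We allow any $\beta>k_g$. No smaller limit can serve all of $\mathcal P$, since a constant force of size $k_g$ along one axis could then not be overcome.

Define $H\in\mathbb R^{n\times n}$ by $(Hq)_i=q_i-q_{\kappa(i)}$. We first treat the reaching phase, in a form that will also cover time-varying gains.

**Lemma 6.** *Let $\beta>k_g$ and $L>0$. There is an $\varepsilon_0>0$, depending only on $n,p,\beta,L$ and the constants of Assumption 3, with the following property. Let $K(t)\in\mathbb R^{n\times n}$ and $\varphi(t,q)\in\mathbb R^{np}$ have norm and Lipschitz constant at most $L$. Let $0<\varepsilon\le\varepsilon_0$ and*

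$$\tau\in-\beta\operatorname{sgn}(s),\qquad s=H\dot q+\varepsilon\operatorname{sat}(K(t)\dot q)+\varepsilon\varphi(t,q).\tag{10}$$

*Then, for every plant in $\mathcal P$, every solution is complete and after a finite time satisfies*

$$(H+\varepsilon K(t))\dot q=-\varepsilon\varphi(t,q).\tag{11}$$

*Proof.* Put $\delta=\beta-k_g$ and take $\varepsilon\le1$. Constants in $O(\cdot)$ depend only on the quantities listed.

*Step 1: the velocities become small.* Let $V_i=\frac12\dot q_i^TM_i\dot q_i$. By skew symmetry, $\dot V_i=\dot q_i^T(\tau_i-g_i)$. Hence $\sqrt{V_i}$ grows at most linearly, and solutions are complete.

Let $u_i=s_i-\dot q_i$, so that $\|u_i\|\le\|\dot q_{\kappa(i)}\|+O(\varepsilon)$. We have
$$\dot q_i^T\tau_i=-\beta\|s_i\|_1-u_i^T\tau_i\le-\beta\|\dot q_i\|_1+2\beta\|u_i\|_1.$$
Thus $\dot V_i\le-\delta\|\dot q_i\|+2\beta\sqrt p\,\|u_i\|$, which gives
$$\limsup_{t\to\infty}\|\dot q_i\|\le\frac{2\beta}{\delta}\sqrt{\frac{pk_m}{\underline k_m}}\ \limsup_{t\to\infty}\|u_i\|.$$
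Start from $\dot q_0=0$ and use induction along the tree $\kappa$. We obtain a constant $a$, independent of $\varepsilon$, such that $\|\dot q\|\le a\varepsilon$ after a finite time.

*Step 2: the sliding variables vanish in turn.* While $\|\dot q\|\le a\varepsilon$, we have $s=O(\varepsilon)$, $\ddot q=O(1)$ and $\dot M_i=C_i+C_i^T=O(1)$. For small $\varepsilon$ the saturation in (10) is inactive. Differentiating (10) gives, almost everywhere,

$$\dot s_i=\ddot q_i-\ddot q_{\kappa(i)}+O(\varepsilon).\tag{12}$$

Suppose that $\ddot q_{\kappa(i)}=O(\varepsilon)$ from some time on, as is true if $\kappa(i)=0$. Then (5) and (12) give $M_i\dot s_i=\tau_i-g_i+O(\varepsilon)$. For $W_i=\frac12s_i^TM_is_i$ and small $\varepsilon$,
$$\dot W_i\le-(\delta-O(\varepsilon))\|s_i\|\le-\frac\delta2\sqrt{2W_i/k_m}.$$
So $s_i$ reaches zero in finite time and stays there. From then on, (12) gives $\ddot q_i=O(\varepsilon)$, and the argument passes to the children of $i$. There are at most $n$ steps, so one $\varepsilon_0$ serves for all of them. Finally, $s=0$ is (11). ∎

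Below, *exponential convergence* means an exponential bound that holds after a finite time depending on the solution.

**Proposition 1.** *For every nonsingular $K$ and every $\beta>k_g$, there are gains $\varepsilon,\lambda_1,\dots,\lambda_n$ with the following property. For every plant in $\mathcal P$, every constant $h$ and every initial state, the law (9) makes $(x,\dot q)$ converge exponentially to zero. The point $(x,\dot q)=0$ is also Lyapunov stable.*

*Proof.* The law (9) is (10) with $\varphi=\Lambda\operatorname{sat}(Kq+h)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Lemma 6 applies with $L=\max(\|K\|,\sqrt{np})$, for all $h$ and all $\|\Lambda\|\le1$.

Each principal minor of $HK^{-1}+\varepsilon I_n$ is a monic polynomial in $\varepsilon$. Choose $\varepsilon\in(0,\varepsilon_0]$ so that none vanishes. By Jacobi's identity for complementary minors, all principal minors of
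$$A=(HK^{-1}+\varepsilon I_n)^{-1}$$
are also nonzero. Choose $\Lambda$ for this $A$ by Lemma 3. Equation (11) becomes $\dot x=-\varepsilon A\Lambda\operatorname{sat}(x)$. Up to a change of time scale, this is $p$ copies of the system in Lemma 3. Hence $x$ and $\dot q=K^{-1}\dot x$ converge exponentially to zero.

For stability, let $\|(x,\dot q)\|\le\eta$ initially. Step 2 of Lemma 6 applies as long as $\|\dot q\|\le a\varepsilon$. During that time $\ddot q$ and $\dot s$ are bounded, so the successive reaching phases last at most a fixed multiple of $\eta$. The state stays within a fixed multiple of $\eta$ during these phases, and afterwards by Lemma 3. For small $\eta$, the inequality $\|\dot q\|\le a\varepsilon$ therefore never fails. ∎

It remains to assign errors that the followers can compute.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let $\beta>k_g$.*

*(a) If $\Gamma(\mathcal V)$ is connected, there is a memoryless time-invariant law with $pd$ channels and $\|\tau_i\|_\infty\le\beta$ under which $(q,\dot q)$ converges exponentially to zero. This holds for every plant in $\mathcal P$, every initial state and all biases, even unbounded time-varying ones.*

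*(b) Under Assumption 2, for each $r\ge0$ there are a memoryless time-invariant law with $r$ channels and $\|\tau_i\|_\infty\le\beta$, and a set $D$ of $(d-\lfloor r/p\rfloor)_+$ followers, with the following property. For every plant in $\mathcal P$, every initial state and all constant biases,*
$$\dot q\to0,\qquad q_i\to0\ \ (i\notin D),\qquad q_i\to-b_i\ \ (i\in D)$$
*exponentially. Only neighbors communicate.*

*Proof.* (a) Take a forest $\{e_i:i\in I\}$ with $|I|=n-d$ from Lemma 2(a). Extend it by $d$ edges to a spanning tree of $\Gamma(\mathcal V)$. Assign one new edge $e_i$ to each follower $i\notin I$. For $e_i=\{j,k\}$ put $x_i=q_j-q_k$. Since the tree is spanning and $q_0=0$, the equation $x=0$ forces $q=0$. So $K$ is nonsingular.

A follower $i\in I$ computes $\zeta_i$ itself by (7). For $i\notin I$, a follower that sees both ends of $e_i$ computes $\zeta_i\in\mathbb R^p$ and transmits it to $i$. This takes $pd$ channels, each continuous in the measurements. The biases do not appear in the closed loop, and Proposition 1 applies with $h=0$.

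(b) Take $I$ and $\pi$ from Lemma 2(b), and any $D\subseteq\mathcal V\setminus I$ of the stated size. Assign the errors as follows.

- For $i\in I$, let $x_i=q_{\pi(i)}=y_{i0}-y_{i\pi(i)}$.
- For $i\in D$, let $x_i=q_i+b_i=y_{i0}$.
- For the other $\min(d,\lfloor r/p\rfloor)$ followers, let $x_i=q_i$. A neighboring follower computes $\zeta_i$ by (7) and transmits it.

At most $r$ channels are used, and $K$ is a permutation matrix. Proposition 1 applies with $h_i=b_i$ for $i\in D$ and $h_i=0$ otherwise. ∎

## 5 Limits of Performance

We now show that neither controller states nor unlimited thrust can improve on Theorem 1.

**Theorem 2.** *Let Assumption 1 hold, and apply a time-invariant law with $r$ channels to the free plant.*

*(a) If the law is $B$-bounded, there is a constant bias with all $\|b_i\|\le B$ for which the closed loop has an equilibrium with*
$$\|q_i-q_{\kappa(i)}\|\ge B\quad\text{for at least }d-\lfloor r/p\rfloor\text{ followers }i.$$

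*(b) Suppose instead that the closed loop with $b=0$ has a locally asymptotically stable equilibrium $X_*$. Given any neighborhood of $X_*$, the conclusion of (a) holds for all small $B>0$, with the equilibrium in that neighborhood.*

*Proof.* Write the closed loop as $\dot X\in F(X,b)$, with $X\in\mathbb R^N$. The map $F$ is regular in $(X,b)$. Call $b$ *admissible* if all $\|b_i\|\le B$.

*Step 1: choice of a ball.* In case (a), take $R$ from Definition 2 and $\rho$ from the last statement of Lemma 5, applied to $F(\cdot,0)$. In case (b), move the origin to $X_*$. Choose $\overline{\mathbb B}_\rho$ inside both the given neighborhood and the region of attraction, and then choose $R$ by stability.

In both cases $F(\cdot,0)$ satisfies the hypotheses of Lemma 5, and

$$0\notin F(X,b)\quad\text{whenever }\|X\|=\rho\text{ and }b\text{ is admissible}.\tag{13}$$

In case (a), this holds because every equilibrium has norm less than $R$. In case (b), it holds for $b=0$, and hence for small $B$ by upper semicontinuity and compactness.

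*Step 2: smoothing each controller separately.* On the domain of $\Phi_i$, take a locally finite smooth partition of unity whose supports have diameter at most $1/\nu$. Choose one value of $\Phi_i$ at a point of each support, and interpolate these values by the partition. Upper semicontinuity and convexity show that the resulting smooth maps $\Phi_i^\nu$ have property (3). Smooth $\psi$ in the same way to obtain $\psi^\nu$.

The new law still has the form (8). Its closed loop $f^\nu(X,b)$ is smooth, and

$$(X^\nu,b^\nu)\to(X,b)\quad\Longrightarrow\quad\operatorname{dist}\big(f^\nu(X^\nu,b^\nu),F(X,b)\big)\to0.\tag{14}$$

*Step 3: a bias that hides each follower's own displacement.* Let $\Pi^\nu:\mathbb R^p\to\overline{\mathbb B}_B$ be smooth, with $\Pi^\nu(u)=u$ for $\|u\|\le(1-1/\nu)B$. Define
$$b_i^\nu(q)=-\Pi^\nu(q_i-q_{\kappa(i)}),\qquad G^\nu(X)=f^\nu\big(X,b^\nu(q)\big).$$
By (13), (14) and compactness, for large $\nu$ the homotopy $f^\nu(X,\sigma b^\nu(q))$, $0\le\sigma\le1$, has no zero on $\|X\|=\rho$. Lemma 5 then gives
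$$\deg(G^\nu,\mathbb B_\rho,0)=(-1)^N\ne0.$$
Hence $G^\nu$ attains in $\mathbb B_\rho$ every value close enough to zero. By Sard's theorem, there is an $X^\nu\in\mathbb B_\rho$ such that $\|G^\nu(X^\nu)\|\le1/\nu$ and the Jacobian of $G^\nu$ at $X^\nu$ is invertible.

Let $D_\nu$ be the set of followers with $\|q_i-q_{\kappa(i)}\|\ge(1-1/\nu)B$ at $X^\nu$. For $i\notin D_\nu$, the position measurements that enter $G^\nu$ near $X^\nu$ are

$$y_{ij}=q_{\kappa(i)}-q_j,\qquad j\in\mathcal N_i.\tag{15}$$

*Step 4: counting dimensions.* Let $S$ attain the maximum in (1), and put $Q=(\mathcal V\setminus S)\cup D_\nu$. Consider the variations $(\Delta q,\Delta\dot q,\Delta z)$ such that

- $\Delta\dot q=0$;
- $\Delta q_j$ is constant on each component of $\Gamma(S)$ and zero on the leader's component;
- $\Delta z_i=0$ for $i\notin Q$.

They form a space of dimension $p(c(S)-1)+\sum_{i\in Q}n_i$. Those for which the first variation of $w$ at $X^\nu$ vanishes form a subspace $\mathcal X$ of codimension at most $r$.

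Let $i\notin Q$. Then $i\in S$, so $\kappa(i)$ and all $j\in\mathcal N_i$ lie in one component of $\Gamma(S)$. By (15), the first variation of $Y_i$ vanishes on $\mathcal X$. So do those of $z_i$ and $w$, and hence that of $(\tau_i,\dot z_i)=\Phi_i^\nu(Y_i,z_i,w)$.

The Jacobian therefore maps $\mathcal X$ into the coordinates $(\ddot q_i,\dot z_i)$ with $i\in Q$. These span a space of dimension $p|Q|+\sum_{i\in Q}n_i$. Since the Jacobian is injective,
$$p(c(S)-1)-r\le p|Q|\le p\big(n-|S|+|D_\nu|\big).$$
The controller dimensions have cancelled. Substituting $c(S)-1=d+n-|S|$ gives $p(d-|D_\nu|)\le r$. Thus $|D_\nu|\ge d-\lfloor r/p\rfloor$.

*Step 5: passing to the limit.* Along a subsequence, $D_\nu$ is a fixed set $D$, the points $X^\nu$ converge to some $X$, and the biases $b^\nu$ evaluated at $X^\nu$ converge to an admissible $b$. By (14), $0\in F(X,b)$. So $X$ is an equilibrium of the original closed loop with the *constant* bias $b$. At this equilibrium, $\|q_i-q_{\kappa(i)}\|\ge B$ for all $i\in D$. ∎

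**Remark 2.** The equilibrium in (a) need not be attractive. In (b), suppose that the closed loop is continuously differentiable and its linearization at $X_*$ is Hurwitz. For small biases, the nearby equilibrium is then unique and exponentially stable by the implicit function theorem. In this case all nearby solutions end with the error described in Theorem 2.

The two bounds now meet.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $B>0$.*

*(a) Under Assumption 2, for every integer $r\ge0$,*

$$E(r,B)=B\sqrt{\big(d-\lfloor r/p\rfloor\big)_+},\qquad d=\max_{S\subseteq\mathcal V}\big(|S|-|N(S)|\big).\tag{16}$$

*(b) If $\Gamma(\mathcal V)$ is connected, then $E(r,B)=0$ for $r\ge pd$, and $E(r,B)\ge B/\sqrt2$ for $r<pd$.*

*The value in (a) and the value zero in (b) are attained by memoryless laws that do not depend on $B$ and respect any prescribed thrust limit $\beta>k_g$.*

*Proof.* The laws of Theorem 1 are $B$-bounded and give the upper bounds. An equilibrium is a solution, so Theorem 2(a) gives the lower bounds. In (a) we have $\kappa\equiv0$, so at least $d-\lfloor r/p\rfloor$ followers have $\|q_i\|\ge B$. In (b), if $r<pd$, some follower has $B\le\|q_i-q_{\kappa(i)}\|\le\sqrt2\,\|q\|$. ∎

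We finish by showing that time invariance cannot be dropped from these bounds. Let Assumption 2 hold, and number the edges between followers. For the $l$-th edge $\{i,j\}$, with $i<j$, put $J_{ij}(t)=-J_{ji}(t)=\cos(lt)$. Let all other entries of $J(t)$ be zero. Consider

$$\tau\in-\beta\operatorname{sgn}\Big(\dot q+\varepsilon\operatorname{sat}(J(t)\dot q)+\varepsilon J(t)\operatorname{sat}(q)\Big).\tag{17}$$

Since $J_{ii}=0$, follower $i$ needs only its own velocity, the states of its neighbors from (7), and a common clock. There is no communication.

**Theorem 4.** *Let Assumptions 2 and 3 hold, let $\beta>k_g$, and let $\varepsilon>0$ be small enough. Under (17), $(q,\dot q)$ converges exponentially to zero for every plant in $\mathcal P$, every initial state and all biases.*

*Proof.* By Lemma 6 with $H=I_n$, after a finite time

$$\dot q=-\varepsilon J(t)\big(\dot q+\operatorname{sat}(q)\big).\tag{18}$$

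The matrix $J$ is skew symmetric, so $I_n+\varepsilon J$ is invertible. Thus (18) is a $2\pi$-periodic Lipschitz differential equation for $q$.

Let $V(q)$ be the function with $V(0)=0$ and gradient $\operatorname{sat}(q)$. It is positive definite and radially unbounded. Multiplying (18) by $(\dot q+\operatorname{sat}(q))^T$ gives $\dot V=-\|\dot q\|^2$.

If $V$ does not decrease over a period, then $q$ is constant and $J(t)\operatorname{sat}(q)=0$ for all $t$. The functions $\cos(lt)$ are linearly independent and no follower is isolated, so $q=0$. Hence $V$ is a strict Lyapunov function for the period map, and the origin of (18) is globally asymptotically stable. Near the origin, (18) is linear and periodic, so the convergence is exponential. ∎

This is consistent with Theorem 2. Oscillators inside a law (8) could generate the clock if suitably initialized, but the worst-case error ranges over all initial controller states.

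## 6 Examples

**The formation of [1].** Five followers with $p=3$ form the path $1-2-3-4-5$, and all see the leader. The set $S=\{1,3,5\}$ has $N(S)=\{2,4\}$, so $d\ge1$. The pairs $\{1,2\}$ and $\{3,4\}$ show that $|N(S)|\ge|S|-1$ for every $S$. Hence $d=1$, and (16) gives
$$E(0,B)=E(1,B)=E(2,B)=B,\qquad E(3,B)=0.$$
By comparison, the law of [1] shares five sliding variables, or fifteen scalars, and its error grows with the initial state.

An explicit optimal law with three channels is (9) with small $\varepsilon$, all $\lambda_i=1$, and
$$x_1=q_2,\quad x_2=-q_1,\quad x_3=q_4,\quad x_4=-q_3,\quad x_5=q_5.$$
The only transmission is $\zeta_5$, from follower 4 to follower 5. For the first pair, (11) reads
$$\dot q_1=-\frac{\varepsilon}{1+\varepsilon^2}\big(\varepsilon\operatorname{sat}(q_1)+\operatorname{sat}(q_2)\big),\qquad\dot q_2=-\frac{\varepsilon}{1+\varepsilon^2}\big(\varepsilon\operatorname{sat}(q_2)-\operatorname{sat}(q_1)\big).$$
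The function $V$ from the proof of Theorem 4, restricted to this pair, satisfies
$$\dot V=-\frac{\varepsilon^2}{1+\varepsilon^2}\big(\|\operatorname{sat}(q_1)\|^2+\|\operatorname{sat}(q_2)\|^2\big).$$
So both followers reach the leader, although neither uses its own position. The second pair behaves in the same way, and $\dot q_5=-\frac{\varepsilon}{1+\varepsilon}\operatorname{sat}(q_5)$. Adding a sixth follower to the path, or closing the path into a ring, gives $d=0$ and removes the need for any transmission.

**A star.** Let all followers see the leader, and let the follower graph be a star with $n-1$ leaves. Then $d=n-2$ and $E(0,B)=B\sqrt{n-2}$, even though the hub knows the exact position of every other follower.

**A ring through the leader.** Let the $n+1\ge3$ spacecraft form a ring, with each follower seeing only its two ring neighbors. If $n+1$ is odd, the pairs $\mathcal N_1,\dots,\mathcal N_n$ form a spanning path. Then $d=0$ by Lemma 2(a), and exact synchronization needs neither communication nor memory. If $n+1$ is even, $\Gamma(\mathcal V)$ is disconnected and Remark 1 applies.

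## 7 Conclusion

For time-invariant model independent laws with continuous signals and an ultimately bounded closed loop, the effect of sensor bias is governed by the deficiency $d$ of the sensing graph. On the graphs of [1], each group of $p$ channels removes the error of one more follower, until all $d$ are corrected. The optimal laws use bounded thrust, so they address both problems left open in [1], provided that each sensor also measures its neighbors.

The lower bound does not cover clocked or hybrid laws, discontinuous encodings, or laws that exploit a known position-dependent force. The gains are chosen offline from the graph, and those of Lemma 3 may give slow convergence in large networks. The best convergence rate with $pd$ channels and the effect of measurement noise remain open.
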